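\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\mset}{Z^m_{1:N}}
\newcommand{\Lhat}{\widehat{\mathcal L}}
\newcommand{\A}{\mathcal A}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sign}{sign}

\title{Sharp Time-Uniform Generalization Bounds\\ for Noisy Meta-Learning and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-based meta-learners revisit the same $N$ tasks many times. This paper determines how much their noisy versions can overfit when the training time is unrestricted. For losses in $[0,1]$, in the diffusion limit at inverse temperature $\beta\ge1$, the largest average meta-generalization gap of noisy MAML over all problems and all times is shown to be of order $\min\{1,\sqrt{\beta/N},\beta^{3/2}/N\}$. The upper bound does not depend on dimension, convexity, Lipschitz constants or mixing time, whereas earlier time-uniform bounds of order $1/N$ for non-convex losses carry constants that can be exponential in $\beta$. It follows from a new inequality for Langevin diffusions: at every time, the R\'enyi divergence caused by a bounded change of potential is controlled by the size of the change and the initial distance from equilibrium. The matching lower bound shows that the gap at a finite time can exceed the gap at equilibrium by a factor of order $\sqrt\beta$. As applications, noisy MAML is shown to be differentially private at the task level uniformly in time, and is separated from first-order MAML and Reptile, which can have a constant gap at every temperature and for every $N$.
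\end{abstract}

\section{Introduction}

A learner that sees few examples of a task relies on its \emph{inductive bias}, such as the point from which it starts gradient descent. \emph{Meta-learning} selects this bias, described by a hyperparameter $U$, using data from $N$ related tasks \cite{baxter}. Since the same tasks are used at every iteration, the selected bias may come to fit these tasks and no others. The extent of this effect is the \emph{meta-generalization gap}, the amount by which the loss on a new task exceeds the loss on the meta-training tasks.

For example, Model-Agnostic Meta-Learning (MAML) \cite{finn} takes a few gradient steps from $U$ on each task, evaluates the result on held-out data, and updates $U$ by differentiating through these steps. First-order MAML (FOMAML) \cite{finn} and Reptile \cite{nichol} omit this differentiation, and are widely used as inexpensive substitutes.

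Jose and Simeone \cite{js} bounded the average gap by the mutual information (MI) between $U$ and the meta-training data, and more tightly by the individual task MI (ITMI). They placed noisy versions of MAML, FOMAML and Reptile in one class, for which they obtained a bound of order $\sqrt{t/N}$ after training time $t$. They left open what the individual bounds give for this class. Meanwhile, the gap in their exactly solvable example is of order $1/N$. It is thus natural to ask whether long training must cause meta-overfitting, how many tasks are needed to prevent it, and whether the three algorithms really behave alike. In this paper, we answer these questions in the limit of small step size.

\subsection{Main Contributions}

The loss takes values in $[0,1]$, and the noise level is set by an inverse temperature $\beta$.

\noindent$\bullet$ In Theorem~\ref{thm:main}, we consider two Langevin diffusions with potentials $V$ and $V'$, started from the same density. We show that their laws $p_t$ and $p_t'$ satisfy
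\[
D_q(p_t\|p'_t)\le 9q\,(1+\Lambda)\,\osc(V-V')^2\qquad\text{for all }t\ge0,\ q\ge1,
\]
where $\osc$ denotes the oscillation and $\Lambda$ measures the initial distance from equilibrium.

\noindent$\bullet$ In Theorem~\ref{thm:upper}, we deduce that noisy MAML satisfies, at all times,
\[
I(U_t;Z_i^m)\le\frac{9\,\omega^2\beta^2(1+\beta)}{N^2},
\qquad
|\text{average gap}|\le\frac{1.1\,\omega^2\beta\sqrt{1+\beta}}{N},
\]
where $\omega^2\le4$ quantifies how dissimilar two tasks appear after adaptation.

\noindent$\bullet$ In Theorem~\ref{thm:lower}, we prove a matching lower bound. Up to universal constants, the worst-case gap of noisy MAML over all problems and all times is therefore
\begin{equation}\label{eq:Psi}
\Psi(\beta,N)=\min\Bigl\{1,\ \sqrt{\beta/N},\ \beta\sqrt{1+\beta}/N\Bigr\}.
\end{equation}

\noindent$\bullet$ Among the applications, Corollary~\ref{cor:dp} gives a time-uniform privacy guarantee for non-convex losses. Theorem~\ref{thm:fo} shows that exact meta-gradients matter. In dimension $d$, noisy FOMAML and Reptile can have a gap of order $\min\{1,\sqrt{d/N}\}$ at every temperature, even when their per-task updates have arbitrarily small relative error.

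\subsection{Related Work}

MI bounds for conventional learning were derived in \cite{xu}, refined to individual samples in \cite{bu}, and applied to noisy iterative algorithms in \cite{pensia}. Mou et al.\ \cite{mou} obtained the rate $1/N$ for Langevin dynamics with a constant that grows as $\sqrt t$. The meta-learning bounds of \cite{js,chen} also accumulate over the iterations. At equilibrium, the dynamics samples from a Gibbs distribution, whose gap is at most $\beta/(2N)$ \cite{xu}; see \cite{metagibbs} for meta-learning. Langevin updates in the base-learner, rather than in the meta-learner, are studied in \cite{goyal}.

Time-uniform bounds for non-convex losses are of two kinds. The first kind relies on contraction or on a log-Sobolev inequality \cite{li,farghly,futami}, whose constants can be exponential in $\beta$. For instance, the $1/N$ bound of Li, Luo and Qiao \cite{li} for Lipschitz losses in $[0,1]$ contains a factor $e^{4\beta}$. The second kind is due to Harel et al.\ \cite{harel}, whose work is the closest to ours. They used the monotonicity of the divergence from equilibrium to obtain a bound of order $\sqrt{\beta/N}$ with no dependence on mixing. To our knowledge, no time-uniform bound of the form $\mathrm{poly}(\beta)/N$ was known for general bounded losses. Similarly, time-uniform privacy guarantees have used convexity \cite{chourasia,altschuler} or the diameter of the domain \cite{chien}.

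First-order meta-learning is known to incur an optimization bias \cite{fallah}, and updates of this type need not be gradient fields \cite{charles}. Our concern is their statistical behavior.

Several ideas in our proofs come from stochastic thermodynamics. There, the response of a process to a change of its speed is bounded by its entropy production \cite{dechant,koyuk,ptas}, and perturbations are split into changes of barriers and of holding times \cite{owen}. Lemma~\ref{lem:response} is a sub-Gaussian counterpart of those variance inequalities. The example behind Theorem~\ref{thm:fo} is modeled on a Brownian ratchet \cite{reimann}.

\subsection{Notation}

Logarithms are natural, and smooth means $C^\infty$. We write $\osc(f)=\sup f-\inf f$. The R\'enyi divergence of order $q>1$ is $D_q(p\|p')=(q-1)^{-1}\log\int p^q(p')^{1-q}$, and $D=D_1$ is the Kullback--Leibler divergence. The letter $c$ denotes a positive universal constant whose value may change between occurrences. All functions are assumed jointly measurable.

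\section{Problem Definition}

In this section, we recall the setting of \cite{baxter,js} and specify the algorithms under study.

\subsection{Meta-Generalization Gap}

The meta-training set $\mset=(Z_1^m,\dots,Z_N^m)$ consists of independent data sets. Each is obtained by drawing a task $T\sim P_T$ and then $m$ i.i.d.\ samples from $P_{Z|T}$. A base-learner maps a data set and a hyperparameter $u\in\mathcal U$ to a model $W$. The loss is $l(w,z)\in[0,1]$, and $\hat L(w|S)$ is its average over a data set $S$.

With \emph{separate} within-task sets, $Z^m$ is split into $Z^{\rm tr}$ and $Z^{\rm te}$, of sizes $m_{\rm tr}$ and $m_{\rm te}$. The per-task loss $L(u|Z^m)$ is then the mean of $\hat L(W|Z^{\rm te})$ for $W$ trained on $Z^{\rm tr}$. With \emph{joint} sets, it is the mean of $\hat L(W|Z^m)$ for $W$ trained on $Z^m$. In both cases, the meta-training loss is $\Lhat(u)=N^{-1}\sum_iL(u|Z_i^m)$.

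For a meta-learner with output $U$, the \emph{average meta-generalization gap}, denoted by $\Delta^{\rm sep}(U)$ or $\Delta^{\rm joint}(U)$, is the expected population loss of the base-learner on a new task minus $\E[\Lhat(U)]$. Its environment-level part is
\[
\Delta^{\rm env}(U)=\E\bigl[L(U|\tilde Z^m)-\Lhat(U)\bigr],
\]
where $\tilde Z^m$ is the data set of an independent task. Since $Z^{\rm te}$ is held out, we have $\Delta^{\rm sep}=\Delta^{\rm env}$. If every $P_{Z|T}$ is a point mass, we also have $\Delta^{\rm joint}=\Delta^{\rm env}$.

\subsection{Noisy Iterative Meta-Learners}

The space $\mathcal U$ is either $\Real^d$ or a flat $d$-dimensional torus, the latter corresponding to periodic losses. Given a regularizer $R$, a per-task update direction $G$ and a step size $\gamma$, the meta-learner draws $U^0$ from the density $p_0\propto e^{-R}$ and iterates
\begin{equation}\label{eq:iter}
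U^j=U^{j-1}+\gamma\, b(U^{j-1})+\sqrt{2\gamma}\,\xi_j,
\qquad
b(u)=-\nabla R(u)-\frac\beta N\sum_{i=1}^NG(u|Z_i^m),
\end{equation}
with independent standard Gaussian vectors $\xi_j$. This recursion belongs to the class considered in \cite[Sec.~5.2]{js}. A quadratic $R$ gives weight decay with the matching Gaussian initialization, and $R=0$ on a torus gives uniform initialization. We study the limit $\gamma\to0$ with $t=j\gamma$, namely
\begin{equation}\label{eq:sde}
dU_t=b(U_t)\,dt+\sqrt2\,dB_t,\qquad U_0\sim p_0,
\end{equation}
where $B$ is a standard Brownian motion. The output is $U_t$.

Suppose that the base-learner takes $n$ gradient steps of size $\alpha$ on its training data, producing $w_0=u,w_1,\dots,w_n=W$. The three algorithms of interest are then given by
\begin{align*}
\text{MAML (separate sets):}\quad&G=\nabla_uL(u|Z^m),\\
\text{FOMAML (separate sets):}\quad&G=(\nabla\hat L)(w_n|Z^{\rm te}),\\
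\text{Reptile (joint sets):}\quad&G=\frac1n\sum_{r=0}^{n-1}(\nabla\hat L)(w_r|Z^m).
\end{align*}

\section{Sensitivity of Langevin Diffusions}

\subsection{Preliminaries}

For per-task losses in $[0,1]$, the ITMI and MI bounds of \cite{js}, which build on \cite{xu,bu}, read
\begin{equation}\label{eq:js}
|\Delta^{\rm env}(U)|\le\frac1N\sum_{i=1}^N\sqrt{\frac{I(U;Z_i^m)}2}\le\sqrt{\frac{I(U;\mset)}{2N}}.
\end{equation}
If $|G|\le G_0$, bounding the MI by that of the whole trajectory of \eqref{eq:iter} yields the bound $\beta G_0\sqrt{t/(8N)}$ \cite[Lemma~4]{js}. A long trajectory reveals the drift, so an argument that is uniform in time must use the fact that only the endpoint is returned.

\subsection{A Time-Uniform Divergence Bound}

The following result is the basis of all our upper bounds.

\begin{theorem}\label{thm:main}
Let $V,V'$ be smooth functions on $\mathcal U$, with gradients of at most linear growth if $\mathcal U=\Real^d$. Let $p_0$ be a smooth positive probability density such that
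\[
\osc(\log p_0+V)\le\Lambda\quad\text{and}\quad\osc(\log p_0+V')\le\Lambda.
\]
Let $p_t$ be the law of the solution of $dU_t=-\nabla V(U_t)dt+\sqrt2\,dB_t$ with $U_0\sim p_0$, and define $p_t'$ in the same way from $V'$. Then, for all $t\ge0$ and $q\ge1$,
\begin{equation}\label{eq:main}
D_q(p_t\|p'_t)\le9q\,(1+\Lambda)\,\osc(V-V')^2 .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

No derivative of $V-V'$ enters \eqref{eq:main}, and the diffusions may mix arbitrarily slowly. To prove the bound, we write a change of potential as a change of local mobility together with a change of the local speed of the clock. The first change acts only on the net probability current. A reversible process has a finite budget for this current, namely its initial excess free energy, and the budget does not grow with $t$. An integration by parts in time reduces the second change to uniform changes of speed, which are special cases of the first.

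\section{Time-Uniform Generalization Bounds for Meta-Learning}

In this section, we bound the gap for the two forms of within-task data, and then show that the bound is attained. We work under the following assumption, which allows any base-learner with a smooth per-task loss.

\begin{assumption}\label{as:1}
The update is the exact meta-gradient $G=\nabla_uL(u|Z^m)$. The functions $R$ and $L(\cdot|z^m)$ are smooth, and $e^{-R}$ is integrable. If $\mathcal U=\Real^d$, each of their gradients grows at most linearly.
\end{assumption}

\subsection{Bounds with Separate Within-Task Training and Test Sets}

For data sets $Z^m$ and $\tilde Z^m$ of two independent tasks, define
\[
\omega^2=\E\Bigl[\osc\bigl(L(\cdot|Z^m)-L(\cdot|\tilde Z^m)\bigr)^2\Bigr]\le4 .
\]

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:1}, for all $t\ge0$ and all $i$,
\begin{gather}
I(U_t;Z_i^m)\le\frac{9\omega^2\beta^2(1+\beta)}{N^2},
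\qquad
I(U_t;\mset)\le\min\Bigl\{\beta,\ \frac{9\omega^2\beta^2(1+\beta)}{N}\Bigr\},\label{eq:info}\\
|\Delta^{\rm env}(U_t)|\le\min\Bigl\{\sqrt{\frac{\beta}{2N}},\ \frac{3\,\omega^2\beta\sqrt{1+\beta}}{2\sqrt2\,N}\Bigr\}.\label{eq:gap}
\end{gather}
In particular, with separate sets, $|\Delta^{\rm sep}(U_t)|\le5\Psi(\beta,N)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The first entry of each minimum is essentially the bound of \cite{harel}, and the other bounds are new. We record the total MI as well as the ITMI because individual information terms alone do not control the fluctuations of the gap \cite{haru}.

\subsection{Bounds with Joint Within-Task Training and Test Sets}

The bounds \eqref{eq:info} and \eqref{eq:gap} also hold for joint sets. The difference $\Delta^{\rm joint}-\Delta^{\rm env}$ is the average gap of the base-learner on the new task. Bounding it by the individual sample MI, as in \cite[Theorem~4]{js}, gives the following.

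\begin{corollary}
Let $W$ be trained with hyperparameter $U_t$ on the samples $Z_1,\dots,Z_m$ of a new task. Under Assumption~\ref{as:1}, for all $t\ge0$,
\[
|\Delta^{\rm joint}(U_t)|\le5\Psi(\beta,N)+\E_{\tau\sim P_T}\Bigl[\frac1m\sum_{j=1}^m\sqrt{I(W;Z_j|T=\tau)/2}\Bigr].
\]
\end{corollary}

\subsection{A Matching Lower Bound}

The gap is zero at $t=0$ and at most $\beta/(2N)$ at equilibrium. One might therefore expect the factor $\sqrt{1+\beta}$ in \eqref{eq:gap} to be removable. The next theorem shows that it is not.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. For all $\beta,\alpha>0$ and all $N,n,m_{\rm tr},m_{\rm te}\ge1$, there exist a two-dimensional torus, a smooth regularizer, a smooth loss in $[0,1]$, an environment with finitely many tasks, and a time $t$, such that noisy MAML satisfies
\[
\Delta^{\rm sep}(U_t)\ge c\,\Psi(\beta,N).
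\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

In the construction, the hyperparameter descends a binary tree whose depth is of order $\beta$. At each fork, the heights of the two barriers depend on a different statistic of the data. The branch taken is thus a noisy measurement of that statistic, and retaining the outcome costs a constant amount of free energy. The loss at a leaf takes a majority vote over these measurements, which produces the factor $\sqrt\beta$.

\subsection{Discussion on Bounds}\label{sec:disc}

By Theorems~\ref{thm:upper} and~\ref{thm:lower}, for $\beta\ge1$ and sufficiently small $\epsilon$, the number of tasks that keeps the gap below $\epsilon$ on every problem and at every time is of order
\[
\min\{\beta/\epsilon^2,\ \beta^{3/2}/\epsilon\}.
\]
For $N\ge\beta^2$, stopping early can increase the gap over its equilibrium value by a factor of order $\sqrt\beta$. Theorem~\ref{thm:lower} also shows that the linear dependence on $\Lambda$ in \eqref{eq:main} is optimal. Its proof uses a specially designed regularizer, and we do not claim the same lower bound for each fixed $R$. Both theorems cover conventional Langevin training on $N$ samples, by taking $L(u|z)=l(u,z)$.

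The results concern the diffusion \eqref{eq:sde}. Suppose that $b$ is $H$-Lipschitz and $|b|\le b_0$ for every meta-training set. By Girsanov's theorem, the divergence from the law of $U^j$ in \eqref{eq:iter} to that of $U_t$, with $t=j\gamma$, is at most $tH^2(b_0^2\gamma^2+d\gamma)/4$. By Pinsker's inequality, the two environment-level gaps then differ by at most $H\sqrt{t(b_0^2\gamma^2+d\gamma)/2}$. Hence our upper and lower bounds on the gap carry over to \eqref{eq:iter} when the step is small enough for the horizon. We make no claim for a fixed step and an unbounded horizon.

\section{Applications}

We first evaluate $\omega$ in an example. We then turn to privacy and to first-order algorithms.

\subsection{Parameter Estimation}

Consider the example of \cite[Sec.~5.1]{js}, with Bernoulli$(\mu_T)$ samples and quadratic loss. Let $\bar Z^{\rm tr}$ and $\bar Z^{\rm te}$ be the two sample means. The base-learner returns $W=a\bar Z^{\rm tr}+(1-a)\theta$ for a fixed $a\in[0,1]$, and we parameterize the bias on the circle as $\theta=(1+\sin u)/2$. The difference of two per-task losses is affine in $\theta$, with slope $2(1-a)(\tilde Y-Y)$, where $Y=\bar Z^{\rm te}-a\bar Z^{\rm tr}$. Therefore
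\[
\omega^2=8(1-a)^2\Bigl[(1-a)^2\operatorname{Var}(\mu_T)+\E[\mu_T(1-\mu_T)]\Bigl(\frac1{m_{\rm te}}+\frac{a^2}{m_{\rm tr}}\Bigr)\Bigr].
\]
The bound \eqref{eq:gap} thus decays as $1/N$, and it improves explicitly with the similarity of the tasks and with the number of samples per task.

\subsection{Task-Level Differential Privacy}

A meta-learner satisfies task-level $\rho$-zero-concentrated differential privacy (zCDP) if replacing one data set $Z_i^m$ changes its output law by at most $\rho q$ in $D_q$, for all $q>1$. This implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differential privacy for all $\delta\in(0,1)$ \cite{bun}. Such a replacement changes the potential $R+\beta\Lhat$ by a function of oscillation at most $2\beta/N$. Theorem~\ref{thm:main} with $\Lambda=\beta$ hence gives the following.

\begin{corollary}\label{cor:dp}
Under Assumption~\ref{as:1}, for every $t$, releasing $U_t$ is task-level $\rho$-zCDP with $\rho=36\beta^2(1+\beta)/N^2$.
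\end{corollary}

\subsection{First-Order Meta-Learning Algorithms}

If the Hessian of the loss is small, the Jacobian of the inner loop is close to the identity. The FOMAML direction then approximates the exact meta-gradient with small relative error, for every task and every $u$. The same holds for Reptile when the tasks are point masses, as they are in the proof below. Nevertheless, no analogue of Theorem~\ref{thm:upper} holds for either algorithm.

\begin{theorem}\label{thm:fo}
Consider noisy FOMAML with $n\ge1$ inner steps, or noisy Reptile with $n\ge2$ inner steps. Fix any $\beta,\alpha,\delta>0$, any $N,d\ge1$ and any per-task sample sizes. There exist a $d$-dimensional torus, an environment with finitely many tasks, a smooth loss in $[0,1]$ whose gradient and Hessian have norm at most $\delta$, and a time $t$, such that, with $R=0$, the average meta-generalization gap of $U_t$ is at least
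\[
\frac1{40}\min\bigl\{1,\sqrt{d/N}\bigr\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fo}.
\end{proof}

For instance, take $\beta=1$ and $d=N$. The first-order algorithm reaches a gap of $1/40$, while on the same problem noisy MAML has a gap of at most $6/N$ at all times. The reason is that a first-order update need not integrate to zero over a period of a periodic loss. A small asymmetric ripple therefore exerts a steady force, whose sign depends on the data and whose total work is not limited by the range of the loss. The example requires a large domain and a long training time, neither of which enters Theorem~\ref{thm:upper}.

\section{Conclusions}

We have determined, up to universal constants, the worst-case meta-generalization gap of noisy MAML in the diffusion limit. With exact meta-gradients, the information retained about each task is $O(\beta^2(1+\beta)/N^2)$, however long the training lasts. With first-order updates, the temperature alone gives no guarantee. It remains open whether Theorem~\ref{thm:main} has a counterpart for Metropolis-adjusted recursions with a fixed step size, and for temperatures that vary during training.

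\appendix

\section{Sub-Gaussian Response Lemmas}

In this appendix, $\mathcal U$ is a torus. All solutions below are then smooth, and integration by parts produces no boundary terms. Let $\A a=\dv(\nabla a+a\nabla V)$ be the Fokker--Planck operator, and let $Q_t=e^{t\A}$. For a smooth positive function $p_0$, put $p_t=Q_tp_0$ and $h_t=\log p_t+V$, so that $\A p_t=\dv(p_t\nabla h_t)$. Since $Q_t$ preserves order and fixes $e^{-V}$,
\begin{equation}\label{eq:max}
\min h_0\le h_t\le\max h_0 .
\end{equation}

For a positive probability density $p$, define the Orlicz norm
\[
\|a\|_p=\inf\Bigl\{K>0:\int p\,\exp\bigl(a^2/(Kp)^2\bigr)\le2\Bigr\}.
\]
It satisfies
\begin{equation}\label{eq:norm}
\|p\|_p=\frac1{\sqrt{\log2}},\qquad\|\phi a\|_p\le\|a\|_p\sup|\phi|,\qquad\|Q_ta\|_{Q_tp}\le\|a\|_p .
\end{equation}
The last property follows from Jensen's inequality: when $U_0\sim p$, the ratio $(Q_ta/Q_tp)(U_t)$ is the conditional expectation of $(a/p)(U_0)$ given $U_t$.

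\begin{lemma}\label{lem:response}
Let $p_0$ be smooth and positive, not necessarily normalized, with $\osc(h_0)\le\Lambda$ for some $\Lambda>0$. For a smooth function $\phi$ with $|\phi|\le1$, let
\[
a_t=\int_0^tQ_{t-r}\dv(\phi\,p_r\nabla h_r)\,dr .
\]
Then
\begin{equation}\label{eq:resp}
\int p_t\exp\Bigl(\frac{3a_t^2}{4\Lambda p_t^2}\Bigr)\le2\int p_0 .
\end{equation}
In particular, taking $\phi=1$, inequality \eqref{eq:resp} holds for $a_t=t\A p_t$.
\end{lemma}

\begin{proof}
By homogeneity, we may assume $\int p_0=1$. Put $S=a/p$, so that $S_0=0$ and
\[
\partial_tp=\dv(p\nabla h),\qquad\partial_ta=\dv\bigl(p\,(\nabla S+S\nabla h+\phi\nabla h)\bigr).
\]
Fix $\lambda\in\Real$, and set $\kappa=\lambda^2/4$, $F=e^{\kappa h+\lambda S}$ and $\xi=\kappa\nabla h+\lambda\nabla S$, so that $\nabla F=F\xi$. As a function of $(p,a)$, the product $pF$ has partial derivatives $(1+\kappa-\lambda S)F$ and $\lambda F$. Integrating by parts,
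\begin{align*}
\frac d{dt}\int pF
&=-\int pF\Bigl\{\bigl[(1+\kappa-\lambda S)\xi-\lambda\nabla S\bigr]\cdot\nabla h+\lambda\xi\cdot(\nabla S+S\nabla h+\phi\nabla h)\Bigr\}\\
&=-\int pF\bigl\{|\xi|^2+\kappa|\nabla h|^2+\lambda\phi\,\xi\cdot\nabla h\bigr\}\\
&=-\int pF\Bigl\{\bigl|\xi+\tfrac\lambda2\phi\nabla h\bigr|^2+\kappa(1-\phi^2)|\nabla h|^2\Bigr\}\le0 .
\end{align*}
Hence $\int p_te^{\kappa h_t+\lambda S_t}\le\int p_0e^{\kappa h_0}$, and \eqref{eq:max} gives $\int p_te^{\lambda S_t}\le e^{\lambda^2\Lambda/4}$ for all $\lambda$. Now average over a centered Gaussian $\lambda$ with variance $3/(2\Lambda)$. The left side becomes that of \eqref{eq:resp}, and the right side becomes $(1-3/4)^{-1/2}=2$. Finally, for $\phi=1$, the integrand defining $a_t$ is $Q_{t-r}\A p_r=\A p_t$.
\end{proof}

\begin{lemma}\label{lem:path}
Let $(p^s)_{0\le s\le1}$ be a smooth family of positive probability densities with $\|\partial_sp^s\|_{p^s}\le K$ for all $s$. Then $D_q(p^0\|p^1)\le qK^2$ for all $q\ge1$.
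\end{lemma}

\begin{proof}
Under $p^s$, the score $S=\partial_sp^s/p^s$ has mean zero. We first check that $\E_{p^s}e^{\lambda S}\le e^{\lambda^2K^2}$. For $|\lambda|K\le1$, the inequality $e^x\le x+e^{x^2}$ and Jensen's inequality give the bound $2^{\lambda^2K^2}$. For $|\lambda|K>1$, the inequality $\lambda S\le\lambda^2K^2/2+S^2/(2K^2)$ gives the bound $\sqrt2\,e^{\lambda^2K^2/2}$. Both are at most $e^{\lambda^2K^2}$.

Fix a smooth positive density $\nu$, and let $g(s)=D(\nu\|p^s)$. The Donsker--Varadhan inequality yields
\[
|g'(s)|=|\E_\nu S|\le\inf_{\lambda>0}\frac{g(s)+\lambda^2K^2}{\lambda}=2K\sqrt{g(s)},
\]
and therefore $\sqrt{g(1)}\le\sqrt{g(0)}+K$. The choice $\nu=p^0$ proves the case $q=1$. For $q>1$, choose $\nu\propto(p^0)^q(p^1)^{1-q}$. Then
\[
D_q(p^0\|p^1)=g(1)-\frac q{q-1}\,g(0)\le\sup_{x\ge0}\Bigl[(x+K)^2-\frac{q\,x^2}{q-1}\Bigr]=qK^2 .\qedhere
\]
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:upper}}\label{app:upper}

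\paragraph{Theorem~\ref{thm:main} on a torus.}
Let $f=V'-V$ and $\eta=\osc(f)$. We may assume $\eta,\Lambda,t>0$. Adding a constant to $V'$, we may also assume $|f|\le\eta/2$. Let $p_t^s$ be the law at time $t$ for the potential $V+sf$. By convexity, $\osc(\log p_0+V+sf)\le\Lambda$ for $s\in[0,1]$. By Lemma~\ref{lem:path}, it suffices to show that
\begin{equation}\label{eq:score}
\|\partial_sp_t^s\|_{p_t^s}\le3\eta\sqrt{1+\Lambda}.
\end{equation}
Fix $s$, and let $\A$, $Q$, $p$ and $h$ refer to the potential $V+sf$.

Duhamel's formula gives $\partial_sp_t=\int_0^tQ_{t-r}\dv(p_r\nabla f)\,dr$. The product rule gives
\[
\dv(p_r\nabla f)=\A(fp_r)-\dv(fp_r\nabla h_r).
\]
To handle the contribution of $\A(fp_r)$, write $1=r/t+(t-r)/t$ and use
\[
r\A Q_{t-r}(fp_r)=-\frac d{dr}\bigl[rQ_{t-r}(fp_r)\bigr]+Q_{t-r}(fp_r)+Q_{t-r}(f\,r\A p_r).
\]
We obtain the decomposition
\begin{equation}\label{eq:dec}
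\begin{split}
\partial_sp_t={}&-\int_0^tQ_{t-r}\dv(fp_r\nabla h_r)\,dr-fp_t\\
&+\frac1t\int_0^t\Bigl[Q_{t-r}(fp_r)+Q_{t-r}(f\,r\A p_r)+(t-r)\A Q_{t-r}(fp_r)\Bigr]dr .
\end{split}
\end{equation}

We bound the five terms in the norm $\|\cdot\|_{p_t}$. By Lemma~\ref{lem:response} with $\phi=2f/\eta$, the first has norm at most $(\eta/2)\sqrt{4\Lambda/3}$. By \eqref{eq:norm}, each of $fp_t$ and $Q_{t-r}(fp_r)$ has norm at most $\eta/(2\sqrt{\log2})$. By \eqref{eq:norm} and Lemma~\ref{lem:response} with $\phi=1$,
\[
\|Q_{t-r}(f\,r\A p_r)\|_{p_t}\le(\eta/2)\,\|r\A p_r\|_{p_r}\le(\eta/2)\sqrt{4\Lambda/3}.
\]

For the last term, put $\mu^\pm=(1\pm f/\eta)p_r/2$. Then $\mu^++\mu^-=p_r$ and $fp_r=\eta(\mu^+-\mu^-)$. By \eqref{eq:max}, the functions $\log\mu^\pm+V+sf$ have oscillation at most $\Lambda+\log3$. Let $\nu^\pm=Q_{t-r}\mu^\pm$, $a^\pm=(t-r)\A\nu^\pm$, and $\Phi(x)=\exp\bigl(3x^2/(4(\Lambda+\log3))\bigr)$. The function $\Phi$ is even and convex, and $\nu^++\nu^-=p_t$. Hence, applying Lemma~\ref{lem:response} to the initial functions $\mu^\pm$,
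\[
\int p_t\,\Phi\Bigl(\frac{a^+-a^-}{p_t}\Bigr)\le\int\nu^+\Phi\Bigl(\frac{a^+}{\nu^+}\Bigr)+\int\nu^-\Phi\Bigl(\frac{a^-}{\nu^-}\Bigr)\le2\int(\mu^++\mu^-)=2 .
\]
The last term equals $\eta(a^+-a^-)$, and so has norm at most $\eta\sqrt{4(\Lambda+\log3)/3}$.

The triangle inequality in \eqref{eq:dec} now gives
\[
\|\partial_sp_t\|_{p_t}\le\eta\Bigl[\frac1{\sqrt{\log2}}+\sqrt{\frac{4\Lambda}3}+\sqrt{\frac{4(\Lambda+\log3)}3}\Bigr]\le\eta\,(1.67+1.22)\sqrt{1+\Lambda},
\]
where the first two summands are combined by the Cauchy--Schwarz inequality. This proves \eqref{eq:score}.

\paragraph{Theorem~\ref{thm:main} on $\Real^d$.}
Put $h=\log p_0+V$ and $h'=\log p_0+V'$. View $[-3M,3M)^d$ as a torus. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one for $|u|\le M$ and to zero for $|u|\ge2M$. On the torus, define
\[
\tilde p_0\propto\chi p_0+(1-\chi)M^{-d-1},\qquad\tilde V=\chi h+(1-\chi)h(0)-\log\tilde p_0,
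\]
and define $\tilde V'$ in the same way from $h'$. None of the three oscillations in the theorem increases, so \eqref{eq:main} holds for the two diffusions on the torus. Their drifts agree with the original ones for $|u|<M$, and $\tilde p_0\to p_0$ in total variation as $M\to\infty$. Since the original diffusions do not explode, the laws at time $t$ converge in total variation to $p_t$ and $p_t'$. The claim follows because $D_q$ is jointly lower semicontinuous under this convergence \cite{erven}.\qed

\paragraph{Theorem~\ref{thm:upper}.}
Given the data, \eqref{eq:sde} has potential $V=R+\beta\Lhat$, and $\osc(\log p_0+V)\le\beta$. Let $p_t^{(i)}$ be the law obtained when $Z_i^m$ is replaced by an independent copy $\tilde Z^m$, and let $g_i=L(\cdot|\tilde Z^m)-L(\cdot|Z_i^m)$. Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:kl}
D(p_t\|p_t^{(i)})\le9(1+\beta)\beta^2\osc(g_i)^2/N^2 .
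\end{equation}
Let $I_i$ be the MI between $U_t$ and $Z_i^m$ conditioned on all the other data sets. By convexity of the divergence, $I_i\le\E D(p_t\|p_t^{(i)})$. By independence of the data sets and the chain rule, $I(U_t;Z_i^m)\le I_i$ and $I(U_t;\mset)\le\sum_iI_i$. Moreover, \eqref{eq:max} also holds on $\Real^d$, since $e^{-V}$ is invariant. It gives $p_t\le e^\beta p_0$, so that $I(U_t;\mset)\le\E D(p_t\|p_0)\le\beta$. This proves \eqref{eq:info} and, by \eqref{eq:js}, the first bound in \eqref{eq:gap}.

Since $Z_i^m$ and $\tilde Z^m$ are exchangeable,
\[
\Delta^{\rm env}(U_t)=\frac1{2N}\sum_{i=1}^N\E\int g_i\,(p_t-p_t^{(i)}).
\]
By Pinsker's inequality, each integral is at most $\osc(g_i)\bigl(D(p_t\|p_t^{(i)})/2\bigr)^{1/2}$ in absolute value. Substituting \eqref{eq:kl} gives the second bound in \eqref{eq:gap}.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Each task is a point mass at an element $x$ of a finite set, and the meta-training tasks are $x_1,\dots,x_N$. A hat denotes an average over these tasks.

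It suffices to construct a smooth function $\ell(u,x)\in[0,1]$, a regularizer and a time for which the diffusion with potential $R+\beta\hat\ell$ has gap at least $c\Psi$ with respect to $\ell$. Indeed, dilate the torus and the regularizer by a factor $M$, and take $l(w,x)=\ell(w/M,x)$. In the variables $u/M$ and $t/M^2$, noisy MAML is this same diffusion with $\ell$ evaluated after $n$ gradient steps of size $\alpha/M^2$. As $M\to\infty$, that function converges to $\ell$ in $C^2$. The gap at a fixed rescaled time therefore converges as well.

\subsection{From Markov Chains to Diffusions}

Consider a finite tree with positive vertex weights $a_v$ and edge weights $b_e$, and with losses $\ell_v(x),\ell_e(x)\in[0,1]$. Define the masses $\pi_v=a_v\exp(-\beta\hat\ell_v)$ and the conductances $\sigma_e=b_e\exp(-\beta\hat\ell_e)$. Let $X$ be the continuous-time chain that starts from the law proportional to $(a_v)$ and leaves $v$ along $e$ at rate $\sigma_e/\pi_v$. For an independent exponential time $\Theta$ of mean one and an independent task $x$, put
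\[
\Delta_{\rm tree}=\E\bigl[\ell_{X_\Theta}(x)-\hat\ell_{X_\Theta}\bigr].
\]

\begin{lemma}\label{lem:embed}
For every $\epsilon>0$, there exist a smooth $\ell\in[0,1]$ and a smooth $R$ on a two-dimensional torus, and a time $t$, for which the diffusion has gap at least $\Delta_{\rm tree}-\epsilon$.
\end{lemma}

\begin{proof}
Draw the tree in a large torus. Each vertex $v$ becomes a connected open set $O_v$, and these sets have disjoint closures. Each edge $e=vv'$ becomes a closed rectangle with Euclidean coordinates $(y_1,y_2)\in[0,3]\times[0,1]$, and these rectangles are disjoint. The rectangle meets $\overline O_v$ exactly in $\{y_1\le1\}$, meets $\overline O_{v'}$ exactly in $\{y_1\ge2\}$, and meets no other closure. The interiors of its two end squares lie in $O_v$ and $O_{v'}$, respectively. Each $O_v$ also contains a closed disc $K_v$ that is disjoint from all rectangles.

Choose a smooth $\ell(\cdot,x)\in[0,1]$ equal to $\ell_v(x)$ on $K_v$ and to $\ell_e(x)$ on rectangle $e$. Choose a smooth $A_v\ge0$, positive exactly on $O_v$, with integral $a_v$. Let $B_e=b_e\chi_1(y_1)\chi_2(y_2)$. Here $\chi_1,\chi_2\ge0$ are smooth and compactly supported in $(0,3)$ and $(0,1)$, with $\chi_1=1$ on $[1/2,5/2]$ and $\int\chi_2=1$. For $\delta>0$, define $R$ by
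\[
e^{-R}=\sum_vA_v+\delta\sum_eB_e+\delta^2 .
\]

Fix the data, and put $g=\E_x\ell(\cdot,x)-\hat\ell$. The function $\phi_\delta(u)=\E[g(U_{\Theta/\delta})\mid U_0=u]$ is bounded by one. By the resolvent equation, it minimizes
\[
J_\delta(\phi)=\int e^{-R-\beta\hat\ell}\bigl(\phi^2-2g\phi+\delta^{-1}|\nabla\phi|^2\bigr).
\]
Define $\pi_v'=\int A_ve^{-\beta\hat\ell}$ and $g_v=\int gA_ve^{-\beta\hat\ell}/\pi_v'$. For a vector $(\phi_v)$, let
\[
J(\phi)=\sum_v\pi_v'(\phi_v^2-2g_v\phi_v)+\sum_{e=vv'}\sigma_e(\phi_v-\phi_{v'})^2 .
\]

Given $(\phi_v)$, take a smooth test function equal to $\phi_v$ on $O_v$ and to $\phi_v+(\phi_{v'}-\phi_v)\vartheta(y_1)$ on rectangle $vv'$, where $\vartheta$ is zero near $[0,1]$ and one near $[2,3]$. Since $\int(\vartheta')^2$ can be arbitrarily close to one, we get $\limsup_{\delta\to0}J_\delta(\phi_\delta)\le\min J$.

Conversely, $J_\delta(\phi_\delta)\le J_\delta(0)=0$ implies $\int A_v|\nabla\phi_\delta|^2=O(\delta)$. Every sequence $\delta\to0$ thus has a subsequence along which $\phi_\delta$ converges to a constant $\phi_v$ in $H^1_{\rm loc}(O_v)$, for each $v$. For $0<r<1/2$, apply the Cauchy--Schwarz inequality on the horizontal segments from $y_1=1-r$ to $y_1=2+r$. By convergence of the traces at their endpoints,
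\[
\liminf\int B_e|\nabla\phi_\delta|^2\ge b_e(\phi_v-\phi_{v'})^2/(1+2r).
\]
Letting $r\to0$ gives $\liminf J_\delta(\phi_\delta)\ge J(\phi)$.

Hence $(\phi_v)$ is the unique minimizer of $J$. This minimizer is $\E[g_{X_\Theta}\mid X_0=v]$ for the chain with rates $\sigma_e/\pi_v'$, and $\int p_0\phi_\delta\to\sum_va_v\phi_v/\sum_va_v$. Choosing $A_v$ with nearly all of its mass on $K_v$ makes $\pi_v'$ and $g_v$ arbitrarily close to $\pi_v$ and $\E_x\ell_v(x)-\hat\ell_v$. There are finitely many data sets, so we may choose $A_v$ and then $\delta$ such that the gap at the random time $\Theta/\delta$ exceeds $\Delta_{\rm tree}-\epsilon$. The same then holds at some deterministic time.
\end{proof}

\subsection{Construction for Large $\beta$}

Let $\beta\ge\beta_0$, where $\beta_0$ is a sufficiently large universal constant. Let $k$ be the largest odd integer not exceeding $\beta/40$, and put $\Omega=e^{\beta/8}$. The tasks are uniform on $\{\pm1\}^k$. We write $x(j)$ for the $j$th coordinate of a task, and $\hat x_j=N^{-1}\sum_ix_i(j)$.

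The vertices of the tree are the sign strings of length at most $k$. Their number $n_0<2^{k+1}$ satisfies $n_0^3/\Omega\le8e^{-\beta/16}$. Put $r(v,x)=\sign\sum_jv_jx(j)$ for a leaf $v$, and $r(v,x)=0$ for other vertices. The weights and losses are as follows.
\begin{itemize}
\item The root has $a_v=1$, and every other vertex has $a_v=1/\Omega$.
\item A leaf has $\ell_v(x)=(1-r(v,x))/16$, and every other vertex has $\ell_v=1$.
\item An edge that appends the sign $s$ in position $j$ has $b_e=2^j\sqrt\Omega$ and $\ell_e(x)=(15-s\,x(j))/16$.
\end{itemize}
By symmetry among the tasks, $16\Delta_{\rm tree}=\E\,r(X_\Theta,x_1)$. Multiply all masses and conductances by $e^\beta$, which leaves the chain unchanged. The conductances become
\[
\sigma_{j,s}=2^j\,\Omega\exp(s\beta\hat x_j/16).
\]
The non-leaf vertices then have total mass at most $2$, and each leaf has mass at least $\Omega^6$.

We use two standard facts about electrical networks \cite[Ch.~2]{lyons}. Send a unit current from the root to the grounded leaves. For the chain started at the root, the first leaf visited is distributed as the current entering the leaves. The expected time spent at $v$ before that visit is the mass of $v$ times its voltage.

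\paragraph{The first leaf visited.}
Let $F$ be the first leaf visited, and suppose that the chain starts at the root. Let $\varrho_j$ be the effective resistance from a vertex of depth $j$ to the leaves, within its own subtree. It is the same for all vertices of that depth, and depends on the data only through $|\hat x_{j+1}|,\dots,|\hat x_k|$. Following the stronger edge at each fork shows that $\varrho_j\le1/(2^j\Omega)$.

At the $j$th fork, the current divides in proportion to $(\sigma_{j,s}^{-1}+\varrho_j)^{-1}$. The coordinates of $F$ are therefore independent given the data. With $z=\beta|\hat x_j|/16$ and $y=2^j\Omega\varrho_j\le1$, the odds in favor of the stronger edge are
\[
\frac{e^z+y}{e^{-z}+y}\ge\frac{e^z+1}{e^{-z}+1}=e^z .
\]
It follows that, given $|\hat x_1|,\dots,|\hat x_k|$, the signs $F_jx_1(j)$ are independent, with means at least $|\hat x_j|\tanh(\beta|\hat x_j|/32)$. Since majority is monotone and the $\hat x_j$ are i.i.d., $\E\,r(F,x_1)$ is at least the expected majority of $k$ i.i.d.\ signs with mean
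\[
\mu=\E\bigl[|\hat x_1|\tanh(\beta|\hat x_1|/32)\bigr]\ge c\min\{N^{-1/2},\beta/N\}.
\]
Here we used the Paley--Zygmund bound $\Pr[|\hat x_1|\ge1/(2\sqrt N)]\ge3/16$. The derivative of the expected majority with respect to $\mu$ is
\[
k\binom{k-1}{(k-1)/2}2^{-(k-1)}(1-\mu^2)^{(k-1)/2},
\]
which is nonnegative, and is at least $c\sqrt k$ for $0\le\mu\le1/\sqrt k$. Consequently,
\begin{equation}\label{eq:first}
\E[r(F,x_1)\mid X_0=\text{root}]\ge c\min\{1,\mu\sqrt k\}\ge c\,\Psi(\beta,N).
\end{equation}

\paragraph{The position at time $\Theta$.}
Call the outcome $(X_0,X_\Theta,F)$ \emph{exceptional} if $X_0$ is not the root or $X_\Theta\ne F$. For every data set, this has probability at most $3n_0/\Omega$, by the following three estimates.
\begin{itemize}
\item The chain starts away from the root with probability at most $n_0/\Omega$.
\item From the root, the expected time to reach a leaf is at most $2\varrho_0\le2/\Omega$. This also bounds the probability that $\Theta$ comes first.
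\item The chain exits a leaf at rate at most $2^k\Omega^{3/2}/\Omega^6\le n_0/\Omega$. This also bounds the probability that it exits $F$ before $\Theta$.
\end{itemize}

To treat arbitrarily large $N$, we also need the sensitivity of these probabilities. In a finite chain with $n_1$ transient states, each absorption probability is a ratio of sums of products of $n_1$ transition rates \cite[Ch.~6, Lemma~3.3]{fw}. If the logarithm of each rate changes by at most $\epsilon$, then the logarithm of each nonzero absorption probability changes by at most $2n_1\epsilon$.

Given $X_0$, the pair $(X_\Theta,F)$ is the absorbing state of a chain that follows $X$ and records each of the two values when it occurs. This chain has at most $3n_0^2$ transient states, and its rates are those of $X$ or equal to one. Replacing $x_1$ by $-x_1$ changes the logarithm of each rate by at most $\beta/(4N)$. Hence the probabilities $P$ and $P'$ of any outcome, before and after this replacement, satisfy $|P-P'|\le(2n_0^2\beta/N)(P+P')$.

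The quantity $Y=r(X_\Theta,x_1)-\mathbf 1\{X_0=\text{root}\}\,r(F,x_1)$ is bounded by $2$ and vanishes unless the outcome is exceptional. For a fixed outcome, it is odd in $x_1$. Pairing $x_1$ with $-x_1$ therefore gives
\[
|\E Y|\le\E\sum_{\text{exceptional}}|P-P'|\le\frac{12n_0^3\beta}{N\Omega}\le\frac{96\,\beta e^{-\beta/16}}N .
\]
The starting point is independent of the data, and it is the root with probability at least $1/2$. Also, $\Psi\ge1/N$ for $\beta\ge1$. Together with \eqref{eq:first}, this gives $\Delta_{\rm tree}\ge c\Psi$ when $\beta_0$ is large enough. Lemma~\ref{lem:embed} completes this case.

\subsection{Construction for Bounded $\beta$}

For $\beta\le\beta_0$, take $R=0$, tasks $x$ uniform on $\{\pm1\}$, and $\ell(u,x)=(1-x\cos u_1)/2$. As $t\to\infty$, the law of $u_1$ converges to the density proportional to $e^{\theta\cos u_1}$, with $\theta=\beta\hat x/2$. The mean of $\cos u_1$ under this density vanishes at $\theta=0$. Its derivative in $\theta$ is the variance of $\cos u_1$, which is at least $e^{-\beta_0}/2$. The limiting gap is thus at least $e^{-\beta_0}\beta\,\E[\hat x^2]/8=e^{-\beta_0}\beta/(8N)\ge c\Psi$.\qed

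\section{Proof of Theorem~\ref{thm:fo}}\label{app:fo}

By leaving coordinates unused, we may assume $d\le N$.

\paragraph{A one-dimensional ratchet.}
Let $\psi(y)=\sin y+\frac12\sin2y$, and let $\langle\cdot\rangle$ denote the average over a period. Direct calculation gives
\[
\langle\psi'\rangle=\langle\psi'\psi''\rangle=0,\qquad\langle\psi'(\psi'')^2\rangle=\tfrac34,\qquad\langle(\psi')^2\psi'''\rangle=-\tfrac32 .
\]
Run gradient descent with step $\alpha$ on the loss $A\psi$, starting from $w_0=y$. As $A\to0$, Taylor expansion at $y$ gives
\[
A\psi'(w_r)=A\psi'-r\alpha A^2\psi'\psi''+\alpha^2A^3\Bigl[\frac{r(r-1)}2\psi'(\psi'')^2+\frac{r^2}2(\psi')^2\psi'''\Bigr]+O(A^4).
\]
The average of this expression is $-\frac38r(r+1)\alpha^2A^3+O(A^4)$.

Let $\Gamma(A,y)$ be the update direction of the given algorithm for this loss, and put $\bar\Gamma(A)=\langle\Gamma(A,\cdot)\rangle$. For FOMAML with $n\ge1$ and for Reptile with $n\ge2$, it follows that $\sign\bar\Gamma(A)=-\sign A$ for all $|A|\le\epsilon$, provided that $\epsilon$ is small. Since $\psi$ is odd, $\Gamma(-A,-y)=-\Gamma(A,y)$, and so $\bar\Gamma$ is odd.

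\paragraph{The environment.}
The tasks are point masses at $x$, with $x$ uniform on $\{\pm1\}^d$. We define $x(j)$ and $\hat x_j$ as in Appendix~\ref{app:lower}. For a large integer $M$, work on the torus with period $2\pi M$, and let
\[
l(w,x)=\frac12+\frac14\sin\Bigl(\frac1{\sqrt d}\sum_{j=1}^dx(j)\cos\frac{w(j)}M\Bigr)+\epsilon\sum_{j=1}^dx(j)\sin\Bigl(\frac{w(j)}M\Bigr)\psi(w(j)).
\]
For small $\epsilon$ and large $M$, the loss lies in $[0,1]$ and its gradient and Hessian have norm at most $\delta$. Below, implied constants may depend on all parameters except $M$.

Write $y_j$ for the $j$th coordinate of $U_t$, lifted to $\Real$. The inner iterates stay within distance $O(1)$ of their starting point. By induction over the inner steps, the $j$th coordinate of $G$ for task $x$ is $\Gamma(\epsilon x(j)\sin(y_j/M),y_j)+O(1/M)$, uniformly on the torus. Given the data, we therefore have
\[
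dy_j=\bigl[b_j(y_j/M,y_j)+O(1/M)\bigr]dt+\sqrt2\,dB_j,
\qquad
b_j(s,y)=-\frac\beta N\sum_{i=1}^N\Gamma(\epsilon x_i(j)\sin s,y).
\]
The average $\langle b_j(s,\cdot)\rangle=-\beta\hat x_j\bar\Gamma(\epsilon\sin s)$ has the sign of $\hat x_j\sin s$.

\paragraph{The slow motion.}
We apply the usual corrector argument of averaging theory \cite{pavliotis}. For fixed $s$, let $\nu_s>0$ be the invariant density on the circle of the generator $\partial_y^2+b_j(s,\cdot)\partial_y$, and put $v_j(s)=\int b_j\nu_s\,dy$. The current $b_j\nu_s-\nu_s'$ is constant in $y$, and hence equals $v_j(s)/(2\pi)$. Dividing by $\nu_s$ and integrating gives
\[
\int b_j\,dy=\frac{v_j(s)}{2\pi}\int\frac{dy}{\nu_s}.
\]
Thus $v_j(s)$ also has the sign of $\hat x_j\sin s$.

Let $\chi(s,y)$ be the periodic solution of $(\partial_y^2+b_j\partial_y)\chi=v_j-b_j$ with zero average in $y$. Both $v_j$ and $\chi$ are smooth. By It\^o's formula, the process $y_j+\chi(y_j/M,y_j)$ has drift $v_j(y_j/M)+O(1/M)$ and a bounded diffusion coefficient. Put $s_j(\tau)=y_j(M\tau)/M$. Then
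\[
s_j(\tau)=s_j(0)+\int_0^\tau v_j(s_j(\tau'))\,d\tau'+o(1)
\]
in probability as $M\to\infty$, uniformly on bounded intervals. By Gr\"onwall's inequality, $s_j$ converges in law to the solution of $\dot s=v_j(s)$, jointly over $j$. The initial values are independent and uniform on $[0,2\pi)$. If $\hat x_j\ne0$, this solution almost surely satisfies $\cos s\to-\sign\hat x_j$ as $\tau\to\infty$. If $\hat x_j=0$, it is constant.

\paragraph{The gap.}
The last term of $l$ contributes at most $3\epsilon d$ to the gap in absolute value. The middle term changes by $O(1/M)$ during the inner loop, and at a fixed point it has mean zero over a new task. Therefore, letting first $M\to\infty$ and then $\tau\to\infty$, the lower limit of the gap at time $M\tau$ is at least
\begin{equation}\label{eq:fogap}
\frac14\,\E\sin\Bigl(\lambda\sum_{j=1}^d\zeta_j\Bigr)-3\epsilon d,\qquad\lambda=\frac1{\sqrt d}.
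\end{equation}
Here the $\zeta_j\in[-1,1]$ are i.i.d. We have $\zeta_j=x_1(j)\sign\hat x_j$ if $\hat x_j\ne0$, and $\zeta_j$ is symmetric conditionally on $\hat x_j=0$.

Let $\mu=\E|\hat x_1|$. The second and fourth moments of $\hat x_1$ give $(3N)^{-1/2}\le\mu\le N^{-1/2}$. The number $z=\E e^{\mathrm i\lambda\zeta_1}$ has real part in $[\cos\lambda,1]$ and imaginary part $\mu\sin\lambda$. Since $\lambda\le1$,
\[
|z|^d\ge\Bigl(1-\frac1{2d}\Bigr)^d\ge\frac12,\qquad0.65\,\mu\lambda\le\arg z\le1.56\,\mu\lambda .
\]
As $d\le N$, we have $d\arg z\le\pi/2$. Hence
\[
\E\sin\Bigl(\lambda\sum_j\zeta_j\Bigr)=\operatorname{Im}z^d\ge\frac12\cdot\frac2\pi\cdot0.65\,\mu\sqrt d\ge0.11\sqrt{d/N}.
\]
For small $\epsilon$, the expression \eqref{eq:fogap} thus strictly exceeds $\sqrt{d/N}/40$. Choosing $\epsilon$, then $\tau$, and then $M$ completes the proof.\qed

\end{document}
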